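# The Predicted Error Floor of SGD under a Global Kurdyka-Łojasiewicz Inequality Is Attained Exactly When the Noise Is Anisotropic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a global Kurdyka-Łojasiewicz (KŁ) inequality with exponent $\alpha\in[1,2)$, the analysis of Stochastic Gradient Descent (SGD) reduces to a scalar recursion. The recursion predicts an error floor of order $\eta^{\alpha/2}$ at step-size $\eta$, and a sample complexity of order $\epsilon^{-(4-\alpha)/\alpha}$. We ask which gradient noise makes SGD behave this way. For additive Gaussian noise with covariance $\Sigma$, in any fixed dimension, we prove that the predicted floor is attained in the worst case if and only if $\Sigma$ is not a multiple of the identity. Any anisotropy, however small, drives SGD uphill along a suitable planar valley. It also forces the predicted sample complexity for all schedules with small, nonincreasing steps. With isotropic noise the floor is polynomially lower, and in dimensions one and two so is the sample complexity. Adding noise can therefore speed up SGD, and the only constant preconditioners that improve the order of the floor are the multiples of $\Sigma^{-1}$.

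## 1 Introduction

Gradient domination is a standard way to obtain global guarantees in nonconvex stochastic optimization. Consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[f_\xi(x)],\tag{1}$$
where $f$ is smooth and satisfies a global KŁ inequality $\|\nabla f(x)\|\ge\phi(f(x)-f^*)$, with $\phi(t)\asymp t^{1/\alpha}$ for small $t$. SGD with step-sizes $\eta_k$ and batch-sizes $b_k$ takes the form
$$x_{k+1}=x_k-\eta_k\big(\nabla f(x_k)+\xi_k\big),\tag{2}$$
where $\xi_k$ is the average of $b_k$ noise vectors.

Fatkhullin, Etesami, He and Kiyavash [1] study (2) through a recursive inequality for $\delta_k:=\mathbb E f(x_k)-f^*$. Their central object is its stationary point $r(\eta)\asymp\eta^{\alpha/2}$. They obtain the sample complexity $\mathcal O(\epsilon^{-(4-\alpha)/\alpha})$ by driving $r(\eta_k)$ to zero, and improve it to $\mathcal O(\epsilon^{-2/\alpha})$ with the variance reduced method PAGER.

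For $\alpha<2$, the value $r(\eta)$ is far above the floor of order $\eta$ familiar from convex problems. This accounts for the whole gap between the two rates. We show that whether SGD really has the higher floor depends on the shape of the noise covariance, which the recursion does not see.

### 1.1 Related Works and Open Questions

**Tightness of the SGD analysis.** The rate $\epsilon^{-(4-\alpha)/\alpha}$ appears in [2] and [1]. The tightness statement in [1, Section 3.3] concerns the recursion, and applies to SGD only if some problem turns the recursion into an equality.

Masiha, Kiyavash and Thiran [3] later proved a matching lower bound for all first-order methods. Their dimension grows as $\epsilon\to0$, and their oracle is designed to reveal new coordinates only rarely. For $\alpha=2$, Ou and Wang [5] showed that dimension matters: when $d\le3$, a method quite different from SGD avoids the extra condition number in the noise term, up to logarithms. Lower bounds specific to SGD are known for finding stationary points [6]. None of these works determines the floor of SGD for a given noise distribution.

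> *For which noise covariances is $r(\eta)$ the true worst-case error floor of SGD?*

**Noise-induced drift.** Near a manifold of minimizers, noise creates a slow drift along the manifold [7, 8]. This drift need not be a gradient, and examples in which it runs in a cycle are given in [8, 9]. Chaudhari and Soatto [10] observed that anisotropic noise breaks detailed balance for SGD. In physics, the conversion of a temperature difference into directed motion is called a Brownian ratchet [11]. Our lower bounds use this idea. The difficulty is that the covariance is prescribed, constant and possibly almost isotropic, while the objective may have no suboptimal critical point.

**Isotropic noise.** With isotropic Gaussian noise, (2) is the Langevin algorithm, whose entropy dissipation was analyzed in [12, 13]. Functional inequalities for low-temperature Gibbs measures have been derived from gradient domination in [14, 15]. We need an inequality that is uniform over the KŁ class and assumes only a Lipschitz gradient.

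> *Can SGD beat the recursion without any variance reduction?*

### 1.2 Contributions

- For every anisotropic covariance, we show that the floor $r(\eta)$ is attained up to a constant by a function of two variables (Theorem 1). The sample complexity $\epsilon^{-(4-\alpha)/\alpha}$ is attained for all schedules with small steps and essentially nonincreasing $\eta_k/b_k$ (Theorem 2).
- For isotropic noise, we prove a KŁ inequality for the free energy of the iterate's law (Lemma 4). It gives a polynomially lower floor in every dimension, and a polynomially lower sample complexity for $d\le2$ (Theorem 3 and Corollary 1). For $\alpha=1$ in the plane, making the noise isotropic reduces the cost from $\Theta(\epsilon^{-3})$ to $\widetilde{\mathcal O}(\epsilon^{-13/5})$.
- We determine which constant preconditioners improve the order of the floor (Corollary 2).

**Table 1.** Worst-case behavior of SGD with additive Gaussian noise, for $\alpha\in[1,2)$. The sample lower bound is over the schedules of Theorem 2.

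| Noise | Error floor | Sample complexity |
|---|---|---|
| Any [1] | $\mathcal O(\eta^{\alpha/2})$ | $\mathcal O(\epsilon^{-(4-\alpha)/\alpha})$ |
| Anisotropic, $d\ge2$ | $\Theta(\eta^{\alpha/2})$ | $\Theta(\epsilon^{-(4-\alpha)/\alpha})$ |
| Isotropic, $d=1$ | $\widetilde\Theta(\eta)$ | $\widetilde{\mathcal O}(\epsilon^{-2/\alpha})$ |
| Isotropic, $d=2$ | $\widetilde{\mathcal O}(\eta+\eta^{5\alpha/6})$ | $\widetilde{\mathcal O}\big(\epsilon^{-\max\{\frac3\alpha-\frac12,\ \frac{18}{5\alpha}-1\}}\big)$ |
| Isotropic, $d\ge3$ | $\widetilde{\mathcal O}\big(\eta+\eta^{\frac\alpha2+\frac\alpha{d+1}}\big)$ | no improvement claimed |

## 2 Assumptions and Discussion

Fix $\alpha\in[1,2)$ and $L\ge32\mu>0$. The factor $32$ is needed only for the lower bounds.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 2 (global KŁ).** For all $x\in\mathbb R^d$,
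$$\|\nabla f(x)\|\ge\phi(f(x)-f^*),\qquad \phi(t):=\sqrt{2\mu}\,\min\{t^{1/\alpha},t^{1/2}\}.$$

**Assumption 3 (Gaussian noise).** The vectors $\xi_k\sim\mathcal N(0,\Sigma/b_k)$ are independent, with $b_k\ge1$ and $\sigma^2:=\operatorname{tr}\Sigma>0$.

Let $\mathcal F$ be the class of functions satisfying Assumptions 1 and 2. We call the noise *isotropic* if $\Sigma$ is a multiple of the identity, and *anisotropic* otherwise. Singular $\Sigma$ is allowed.

**Connections with other assumptions.** On $\{f-f^*\le1\}$, Assumption 2 is exactly the $\alpha$-PŁ condition of [1]. Some change at large values is necessary, because only constant functions are both globally smooth and globally $\alpha$-PŁ when $\alpha<2$ [3, Theorem 2.1]. For $\alpha=1$, our $\phi$ has the form of the squared cross entropy example in [1]. Assumption 3 corresponds to $f_\xi(x)=f(x)+\langle\xi,x\rangle$, so it satisfies both the bounded variance and the average smoothness assumptions of [1].

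**Conventions.** The positive constants $c,C,\bar\eta$ depend only on $d,\alpha,L,\mu,\Sigma$ unless stated otherwise, and may change between lines. The starting point is deterministic. *Constant-step SGD* means $\eta_k=\eta$ and $b_k=1$. Its worst-case *error floor* is
$$\mathcal E(\eta):=\sup_{f\in\mathcal F,\ x_0}\ \limsup_{k\to\infty}\delta_k .$$

## 3 SGD with Anisotropic Noise

### 3.1 Dynamics of SGD

We first restate the analysis of [1] for the class $\mathcal F$. Let $r(\eta)$ solve $\phi^2(r)=2L\sigma^2\eta$, so that $r(\eta)\asymp\eta^{\alpha/2}$ for small $\eta$.

**Lemma 1.** *If $f\in\mathcal F$ and $\eta_k\le1/L$, then*
$$\delta_{k+1}\le\delta_k-\frac{\eta_k}4\phi^2(\delta_k)+\frac{L\sigma^2\eta_k^2}{2b_k}.\tag{3}$$
*For constant-step SGD with $\eta\le\bar\eta$, we have $\mathcal E(\eta)\le2r(\eta)$ and $\delta_k\le C+e^{-\mu\eta k/2}\delta_0$. If $\delta_0\le1$, then $\delta_N\le2r(\eta)$ for $N\ge Cr(\eta)^{-(4-\alpha)/\alpha}$.*

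### 3.2 Tightness of the error floor

**Theorem 1.** *Let the noise be anisotropic. For every $\eta\le\bar\eta$ there is $f\in\mathcal F$ such that constant-step SGD, started at a minimizer of $f$, satisfies*
$$\delta_N\ge c\,\eta^{\alpha/2}\qquad\text{for all }N\ge C\eta^{-(4-\alpha)/2}.$$
*Hence $\mathcal E(\eta)=\Theta(r(\eta))$.*

It is enough to work in the plane. Take orthonormal eigenvectors $a_1,a_2$ of $\Sigma$, the first with a strictly larger eigenvalue. Let $u,v$ be the coordinates along $(a_1+a_2)/\sqrt2$ and $(a_1-a_2)/\sqrt2$. If $f$ depends only on $(u,v)$, these two coordinates follow SGD with covariance
$$\Sigma=s^2\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad s>0,\quad 0<\rho\le1.\tag{4}$$
The construction rests on a change of coordinates.

**Lemma 2.** *For $\Sigma$ as in (4), there are smooth $S,Y:\mathbb R^2\to\mathbb R$ and $c_0\in(0,1/2]$ such that:*

*(a) the functions $S-u$ and $Y-v$, and their derivatives up to order three, have norm at most $1/10$, and $Y=v$ for $|v|\ge2$;*

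*(b) on the strip $\{|Y|\le c_0\}$, we have $\langle\nabla S,\nabla Y\rangle=0$ and $\operatorname{tr}(\Sigma\nabla^2S)\ge2c_0$.*

The potential $Y^2$ is a winding valley with a level bottom. By (b), its restoring force leaves $S$ unchanged, while the noise increases $S$ on average. After shrinking the picture to the scale $\sqrt\eta$, this acts as a force of order $\sqrt\eta$ along the valley. It overcomes any slope $\phi\ll\sqrt\eta$, which is the balance that defines $r(\eta)$.

No such coordinates exist for $\Sigma=I$. The integral of $\Delta S$ over a long piece of the strip would grow with its length, while the flux of $\nabla S$ through its boundary stays bounded.

### 3.3 Tightness of the sample complexity

Write $\theta_k:=\eta_k/b_k$. We consider deterministic schedules such that, for a fixed $\Lambda\ge1$,
$$0<\eta_k\le\bar\eta\qquad\text{and}\qquad\theta_k\le\Lambda\theta_i\quad\text{for all }i\le k.\tag{5}$$
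Subject to the cap $\bar\eta$, this covers the schedules $\eta_k=\Theta(k^{-\zeta})$, $b_k=\Theta(k^\tau)$ of [1]. It also covers step, exponential, linear and cosine decay.

**Theorem 2.** *Let the noise be anisotropic. Consider any $N$-step schedule satisfying (5), with total cost $B:=\sum_{k<N}b_k$. There are $f\in\mathcal F$ and $x_0$ with $\delta_0\le1$ such that*
$$\delta_N\ge c\,B^{-\alpha/(4-\alpha)},$$
*where $c$ also depends on $\Lambda$.*

Together with Lemma 1, this gives the sample complexity $\Theta(\epsilon^{-(4-\alpha)/\alpha})$.

**Comparison to related works.** The bound in [3] applies to all methods, whereas Theorem 2 is about SGD. In return, Theorem 2 holds in dimension two, and for every prescribed anisotropic Gaussian noise.

## 4 Faster Rates with Isotropic Noise

We now consider constant-step SGD with
$$\Sigma=s^2(I+A),\qquad \nu:=\|A\|\le1/4.$$
The isotropic case is $\nu=0$. In Lemmas 3 and 4 and Theorem 3, constants depend on $s$ but not on $A$.

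### 4.1 Dynamics of the free energy

Normalize $f^*=0$ and set $T:=\eta s^2/2$. For a probability density $p$, define the free energy and its dissipation by
$$\mathcal G(p):=\int fp+T\int p\log p,\qquad \mathcal I(p):=\int\|\nabla f+T\nabla\log p\|^2p .$$
Let $W$ be a Brownian motion, and let $p_\tau$ be the density of the interpolated iterate
$$\hat x_\tau:=x_k-(\tau-k\eta)\nabla f(x_k)+(\eta\Sigma)^{1/2}(W_\tau-W_{k\eta}),\qquad k\eta\le\tau\le(k+1)\eta.$$
The next lemma is the argument of [12, 13], with one more term for $A$.

**Lemma 3.** *For $\eta\le\bar\eta$ and $\tau\notin\eta\mathbb Z$,*
$$\frac{d}{d\tau}\mathcal G(p_\tau)\le-\frac14\mathcal I(p_\tau)+C\eta(\eta+\nu^2).$$

In (3), the noise term per unit of time has order $\eta$. Lemma 3 gains the factor $\eta+\nu^2$. To use this gain we need a lower bound on $\mathcal I$.

**Lemma 4.** *Let $f\in\mathcal F$ and $\eta\le\bar\eta$. Let $p$ be a smooth positive density such that $\delta:=\int fp$ is finite and at least $C\eta\log(1/\eta)$. Then*
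$$\mathcal I(p)\ge c\,\Phi(\delta),\qquad \Phi(\delta):=\min\big\{\delta,\ \delta^{2/\alpha},\ \eta^{-(d-1)/2}\delta^{(d+1)/\alpha}\big\}.$$

### 4.2 Error floor and sample complexity

**Theorem 3.** *Let $f\in\mathcal F$ and $\eta\le\bar\eta$, and set*
$$\epsilon_*:=C\Big(\eta\log(1/\eta)+\eta^{\alpha/2}(\eta+\nu^2)^{\alpha/(d+1)}\Big).$$
*If $\epsilon_*\le\epsilon\le1$ and*
$$\eta N\ge C\Big(\log(2+\delta_0)+\epsilon^{1-2/\alpha}+\eta^{(d-1)/2}\epsilon^{1-(d+1)/\alpha}\Big),\tag{6}$$
*then $\delta_N\le\epsilon+C\eta\log\big(N(2+\delta_0)\big)$. Moreover, $\mathcal E(\eta)\le C\epsilon_*$.*

For $\nu=0$, the ratio $\epsilon_*/r(\eta)$ vanishes polynomially in $\eta$. Combined with Theorem 1, this answers our first question:
$$\mathcal E(\eta)=\Theta(r(\eta))\ \text{ as }\eta\to0\quad\Longleftrightarrow\quad\Sigma\text{ is not a multiple of the identity.}$$
The function $\frac L2\|x\|^2$ has a floor of order $\eta$. The isotropic bound is therefore sharp up to a logarithm when $\alpha\ge2(d+1)/(d+3)$. The bound keeps its order whenever $\nu\le\sqrt\eta$, so exact isotropy is not required.

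**Corollary 1.** *Let the noise be isotropic and $\delta_0\le1$. With a suitable constant step-size, SGD achieves $\delta_N\le\epsilon$ using*
$$N=\widetilde{\mathcal O}\big(\epsilon^{-2/\alpha}\big)\ \text{ if }d=1,\qquad N=\widetilde{\mathcal O}\Big(\epsilon^{-\max\{\frac3\alpha-\frac12,\ \frac{18}{5\alpha}-1\}}\Big)\ \text{ if }d=2.$$

Both exponents are smaller than $(4-\alpha)/\alpha$ for every $\alpha\in[1,2)$. The first is the exponent of PAGER and of the lower bound in [4].

### 4.3 Noise injection and preconditioning

If $\Sigma$ is known, adding an independent $\mathcal N(0,\|\Sigma\|I-\Sigma)$ vector to each gradient makes the noise isotropic. This increases the variance. Nevertheless, it lowers the worst-case floor polynomially in every dimension $d\ge2$, and the worst-case sample complexity in the plane.

One can also precondition, using $x_{k+1}=x_k-\eta P(\nabla f(x_k)+\xi_k)$.

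**Corollary 2.** *Let $\Sigma,P\succ0$ and $L\ge32\mu\|P\|\|P^{-1}\|$. The worst-case floor of preconditioned SGD is $\widetilde{\mathcal O}(\eta+\eta^{\frac\alpha2+\frac\alpha{d+1}})$ if $P$ is a multiple of $\Sigma^{-1}$. For every other $P$, it is $\Theta(\eta^{\alpha/2})$. Constants may depend on $P$.*

In particular, for anisotropic $\Sigma$, the whitening choice $P=\Sigma^{-1/2}$ does not improve the order of the floor.

## 5 Conclusion

The recursion of [1] gives the correct worst-case floor for every anisotropic Gaussian noise, and overestimates it polynomially for every isotropic one.

Our results have some limits. The hard functions depend on the step-sizes, and the constants depend on the dimension. Theorem 2 does not cover schedules with unbounded upward jumps in $\eta_k/b_k$. We have not determined the exact isotropic floor when $\alpha<2(d+1)/(d+3)$.

## References

[1] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka-Łojasiewicz inequality. NeurIPS, 2022.

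[2] X. Fontaine, V. De Bortoli, A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. COLT, 2021.

[3] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

[4] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, P. Thiran. Optimal local convergence rates of stochastic first-order methods under local α-PŁ. AISTATS, 2026.

[5] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

[6] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[7] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.

[8] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

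[9] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[10] P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. ICLR, 2018.

[11] P. Reimann. Brownian motors: noisy transport far from equilibrium. Physics Reports, 2002.

[12] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

[13] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[14] S. Chewi, A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak-Łojasiewicz constant. Preprint, 2024.

[15] A. Y. Chen, K. Sridharan. Optimization, isoperimetric inequalities, and sampling via Lyapunov potentials. COLT, 2025.

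[16] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. Annals of Applied Probability, 1991.

[17] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. Journal of Functional Analysis, 1976.

# Appendix

We use three elementary facts. The ratio $\phi^2(t)/t$ is nondecreasing. A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Finally, for an integrable random variable $Z\ge0$,
$$\mathbb E\phi^2(Z)\ge\tfrac12\phi^2(\mathbb EZ).\tag{7}$$
To see (7), continue $\phi^2|_{[0,1]}$ by its tangent at $1$. The resulting convex function lies between $\phi^2$ and $2\phi^2$, so Jensen's inequality applies.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Smoothness gives
$$\delta_{k+1}\le\delta_k-\frac{\eta_k}2\mathbb E\|\nabla f(x_k)\|^2+\frac{L\sigma^2\eta_k^2}{2b_k},$$
and (7) yields (3).

For constant steps, write $r=r(\eta)$. Since $\phi^2(t)\ge\phi^2(r)(t/r-1)$,
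$$\delta_{k+1}-2r\le\Big(1-\frac{\eta\phi^2(r)}{4r}\Big)(\delta_k-2r).$$
Hence $\mathcal E(\eta)\le2r$, and $\delta_k$ stays below $2r$ once it gets there.

While $\delta_k\ge2r$, each step decreases it by at least $\eta\phi^2(\delta_k)/8$. Starting from $\delta_0\le1$, this lasts at most $Cr^{1-2/\alpha}/\eta\le Cr^{1-4/\alpha}$ steps. The remaining bound follows from (3) and $\phi^2(t)\ge2\mu(t-1)$. ∎

### A.2 Proof of Lemma 2

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $(-2,2)$. For a small $a>0$, define
$$X:=u+a\chi(v)e^{-v}\cos u,\qquad Y:=v+a\chi(v)e^{-v}\sin u.$$
For $|v|\le1$, the function $X+iY=z+ae^{iz}$ is holomorphic in $z=u+iv$. So $\langle\nabla X,\nabla Y\rangle=0$ and $\Delta X=0$ there.

Put $\mathcal A:=\Delta+2\rho\,\partial_u\partial_v$ and $\Gamma:=X_u^2+2\rho X_uX_v+X_v^2$. The curve $\{Y=0\}$ is a $2\pi$-periodic graph $v=-a\sin u+\mathcal O(a^2)$. Along it,
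$$\begin{aligned}
\mathcal AX&=2\rho ae^{-v}\sin u=2\rho a\sin u\,\big(1+a\sin u+\mathcal O(a^2)\big),\\
\Gamma&=1-2a\sin u-2\rho a\cos u+\mathcal O(a^2),\\
dX/du&=1-a\sin u+\mathcal O(a^2).
\end{aligned}$$
Thus $X$ parametrizes the curve, and $h:=\mathcal AX/\Gamma$ is a $2\pi$-periodic function of $X$ on it. Its mean is
$$\bar h=\frac{\rho a}\pi\int_0^{2\pi}\sin u\,\big(1+2a\sin u+2\rho a\cos u+\mathcal O(a^2)\big)du=2\rho a^2\big(1+\mathcal O(a)\big),$$
which is positive for small $a$.

Let $\Psi(0)=0$, and let $\Psi'$ be the positive periodic solution of $\Psi''=(\bar h-h)\Psi'$ with mean one. Set $S:=\Psi(X)$. Then $\langle\nabla S,\nabla Y\rangle=0$ for $|v|\le1$. On $\{Y=0\}$,
$$s^{-2}\operatorname{tr}(\Sigma\nabla^2S)=\Psi'\mathcal AX+\Psi''\Gamma=\bar h\,\Psi'\Gamma>0.$$
Continuity and periodicity give (b). Both $S-u$ and $Y-v$ are $\mathcal O(a)$ in $C^3(\mathbb R^2)$, which gives (a). ∎

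### A.3 The hard functions

From now on $x=(u,v)\in\mathbb R^2$ and $\Sigma$ is as in (4). For a small level $\epsilon$, set
$$\lambda:=L/4,\qquad g:=2\phi(24\epsilon)\asymp\epsilon^{1/\alpha},\qquad R:=\epsilon/g .$$
Since $\alpha<2$, we have $g^2=o(\epsilon)$. We assume that $\epsilon$ is small enough for $g<1$ and $g^2\le\lambda\epsilon$.

Let $H$ be the Huber function with $H(0)=0$ and $H'(t)=\max\{-g,\min\{\lambda t,g\}\}$. It satisfies
$$g|t|-g^2/(2\lambda)\le H(t)\le g|t|.\tag{8}$$
For $g/\lambda\le\ell\le R$, let $S_\ell(x):=\ell S(x/\ell)$ and $Y_\ell(x):=\ell Y(x/\ell)$. Define
$$f_\ell:=H(S_\ell)+U,\qquad U:=\frac\lambda2Y_\ell^2+\frac\lambda2(|u|-10R)_+^2 .$$
Let $f_0$ be the same function with $(u,v)$ in place of $(S_\ell,Y_\ell)$.

**Lemma 5.** *The functions $f_\ell$ and $f_0$ belong to $\mathcal F$ and have minimum $0$. The function $U$ is $L$-smooth and satisfies $\|\nabla U\|^2\ge\lambda U$.*

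*Proof.* We use only property (a), so the proof also covers $f_0$.

Almost everywhere, the Hessians of the three summands have norms at most $1.21\lambda+g/(10\ell)$, $1.42\lambda$ and $\lambda$. Their sum is at most $L$.

The map $(S_\ell,Y_\ell)$ differs from the identity by a contraction. It therefore has a zero, at which $|u|\le\ell/10$. So the minimum is $0$.

Write $\nabla f_\ell=A_1\nabla S_\ell+A_2\nabla u+A_3\nabla Y_\ell$, where $A_1=H'(S_\ell)$ and $A_3=\lambda Y_\ell$. Then $A_1A_2\ge0$ and $A_2^2+A_3^2=2\lambda U$. By (a), the gradient is within $(|A_1|+|A_3|)/10$ of $(A_1+A_2,A_3)$. Hence
$$\|\nabla f_\ell\|^2\ge\tfrac12A_1^2+\lambda U .$$
Omitting $A_1$ from this argument gives $\|\nabla U\|^2\ge\lambda U$.

If $|S_\ell|\le g/\lambda$, then $A_1^2=2\lambda H(S_\ell)$, so $\|\nabla f_\ell\|^2\ge\lambda f_\ell\ge\phi^2(f_\ell)$.

Otherwise $|A_1|=g$. If $f_\ell\le24\epsilon$, then $g^2/2\ge\phi^2(f_\ell)$. If $f_\ell>24\epsilon$, we use
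$$H(S_\ell)\le11gR+g(|u|-10R)_+\le12\epsilon+U.$$
This gives $U\ge f_\ell/4$, so $\lambda U\ge2\mu f_\ell\ge\phi^2(f_\ell)$. ∎

### A.4 The uphill drift

For a run of $N$ steps, define the remaining time and the remaining variance by
$$t_n:=\sum_{k=n}^{N-1}\eta_k,\qquad w_n:=\sum_{k=n}^{N-1}\eta_k\theta_k.$$
Set $t_*:=\frac{16}\lambda\log(1/g)$.

**Lemma 6.** *There is a constant $0<\gamma\le\min\{1,1/L,\lambda^2\}$ with the following property. Suppose that $\eta_k\le\gamma$ for all $k$. Let $m'\le m<N$ and $\ell:=c_0w_m/(20R)$, and assume:*

1. *$t_m\le\gamma R/g$;*
2. *$g^2\le\gamma\ell^2$ and $\ell\le\gamma R$;*
3. *$t_{m'}-t_m\ge t_*$, and $\theta_k\le\gamma\ell^2$ for all $k\ge m'$.*

*Then SGD on $f_\ell$, started at the minimizer, satisfies $\delta_N\ge\epsilon$.*

*Proof.* Condition 2 gives $g/\lambda\le\ell\le R$. The constants below do not depend on $\gamma$.

Write $\bar x_k:=x_k-\eta_k\nabla f_\ell(x_k)$ and $x_{k+1}=\bar x_k+\zeta_k$, where $\zeta_k\sim\mathcal N(0,\eta_k\theta_k\Sigma)$. Let $U_k:=U(x_k)$, $\bar U_k:=U(\bar x_k)$ and $S_k:=S_\ell(x_k)$. Let $\mathbb E_k$ denote expectation given $x_0,\dots,x_k$.

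*Step 1: confinement to the valley.* Since $\|\nabla f_\ell-\nabla U\|\le1.1g$, smoothness and Lemma 5 give
$$\bar U_k\le(1-\lambda\eta_k/2)U_k+\eta_kg^2.$$
Also $0\le U_{k+1}\le\bar U_k+\langle\nabla U(\bar x_k),\zeta_k\rangle+\frac L2\|\zeta_k\|^2$. Therefore $\mathbb E_kU_{k+1}\le\bar U_k+C\eta_k\theta_k$, and
$$\mathbb E_kU_{k+1}^2\le\bar U_k^2+C\eta_k\theta_k\bar U_k+C\eta_k^2\theta_k^2\le(1+\lambda\eta_k/4)\bar U_k^2+C\eta_k\theta_k^2 .$$
By convexity, $\bar U_k^2\le(1-\lambda\eta_k/2)U_k^2+C\eta_kg^4$. So for $j=1,2$,
$$\mathbb EU_{k+1}^j\le(1-\lambda\eta_k/4)\,\mathbb EU_k^j+C\eta_k(g^2+\theta_k)^j.\tag{9}$$

In particular, $\mathbb EU_{m'}^j\le C$. Since $e^{-\lambda t_*/4}=g^4$, conditions 2 and 3 then give $\mathbb EU_m^j\le C(\gamma\ell^2)^j$. Summing (9) and using $g^2t_m+w_m\le CR\ell$, we obtain
$$\sum_{k=m}^{N-1}\eta_k\mathbb EU_k\le CR\ell,\qquad\sum_{k=m}^{N-1}\eta_k\mathbb EU_k^2\le C\gamma R\ell^3.\tag{10}$$

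*Step 2: one step along the valley.* We claim that for $k\ge m$,
$$\mathbb E_kS_{k+1}\ge\min\Big\{9R,\ S_k+\frac{c_0\eta_k\theta_k}\ell\Big\}-e_k,\tag{11}$$
where
$$e_k:=C\eta_k\Big(g+\frac{U_k^2}{\ell^3}+\frac{\gamma(U_k+\theta_k)}\ell\Big).$$

Suppose first that $u_k\le10R$, so that $A_2\le0$. The product $\langle\nabla S_\ell,\nabla Y_\ell\rangle$ vanishes unless $|Y_\ell|>c_0\ell$, in which case $U\ge c\ell^2$. Hence, at $x_k$,
$$\langle\nabla S_\ell,\nabla f_\ell\rangle\le2g+C\sqrt{U_k}\,\mathbf 1\{U_k\ge c\ell^2\}\le2g+CU_k^2/\ell^3 .$$
The second-order term in the expansion of $S_\ell(\bar x_k)$ around $x_k$ is at most
$$C\eta_k^2(g^2+U_k)/\ell\le C\eta_k(g+\gamma U_k/\ell).$$
Thus $S_\ell(\bar x_k)\ge S_k-e_k/2$.

Next, expanding around $\bar x_k$ and using (a) and (b),
$$\mathbb E_kS_{k+1}\ge S_\ell(\bar x_k)+\frac{\eta_k\theta_k}\ell\Big(c_0-C\,\mathbf 1\{\bar U_k\ge c\ell^2\}-\frac{C\sqrt{\eta_k\theta_k}}\ell\Big).$$
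The indicator is at most $C(U_k+g^2)/\ell^2$. We also have $\theta_k\le\gamma\ell^2$ and $\sqrt{\eta_k\theta_k}\le\gamma\ell$. So the two negative terms total at most $e_k/2$, which proves (11) in this case.

Suppose now that $u_k>10R$. Since $\lambda\eta_k\le1$, the first coordinate of $\bar x_k$ is at least $10R-C\eta_k(g+\sqrt{U_k})$. Using $\sqrt U\le\ell+U^2/\ell^3$ and $|S_\ell-u|\le\ell/10$, we get
$$\mathbb E_kS_{k+1}\ge10R-C\ell-e_k\ge9R-e_k$$
for small $\gamma$. This completes the proof of (11).

*Step 3: summation.* Let $M_n:=\sum_{k=m}^{n-1}(S_{k+1}-\mathbb E_kS_{k+1})$. Since $S_\ell$ is Lipschitz, Doob's inequality gives
$$\mathbb E\max_n|M_n|\le C\sqrt{w_m}\le C\sqrt\gamma R.$$
Iterate (11) from the last index at which its minimum equals $9R$, or from $m$ if there is none. This gives
$$S_N\ge\min\{9R,\ S_m+20R\}-\sum_{k=m}^{N-1}e_k-2\max_n|M_n| .$$
Here $S_m\ge-11R-C\sqrt{U_m}$, and $\mathbb E\sqrt{U_m}\le C\gamma R$. By (10) and condition 1, $\mathbb E\sum e_k\le C\gamma R$.

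Hence $\mathbb ES_N\ge(9-C\sqrt\gamma)R\ge2R$ for small $\gamma$. By (8), $\delta_N\ge2gR-g^2/(2\lambda)\ge\epsilon$. ∎

### A.5 Proof of Theorem 1

Choose $\epsilon$ so that $g=c_0\gamma^{3/2}\sqrt\eta/40$. Then $\epsilon\asymp\eta^{\alpha/2}$ and $R\asymp\eta^{(\alpha-1)/2}$, so $\sqrt\eta=o(R)$.

For small $\eta$, there is an integer $n\asymp\eta^{-(4-\alpha)/2}$ such that
$$\ell:=\frac{c_0n\eta^2}{20R}\in\big[\sqrt{\eta/\gamma},\ 2\sqrt{\eta/\gamma}\big].$$
For any $N\ge n+t_*/\eta$, take $m=N-n$ and $m'=0$. Condition 1 holds because $t_m=20R\ell/(c_0\eta)\le\gamma R/g$. Conditions 2 and 3 follow from the choices of $g$, $\ell$ and $N$.

Lemma 6 gives $\delta_N\ge\epsilon$, and $f_\ell$ does not depend on $N$. The matching upper bound is in Lemma 1. ∎

### A.6 Proof of Theorem 2

Take $\bar\eta=\gamma$ and $c_1:=\pi^2s^2/200$. Fix $\beta>0$ such that $2\beta\le\gamma$ and $e^{-c_1\gamma}+2\beta<1$. Let $M$ be a large constant, chosen below.

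Set $\tau:=\beta R/g=\beta\epsilon/g^2$. Take $\epsilon=cB^{-\alpha/(4-\alpha)}$, with $c$ small enough that
$$\sqrt{M\epsilon B}\le\tau/2.\tag{12}$$
This is possible because $\tau^2/\epsilon\asymp\epsilon^{1-4/\alpha}$. Since $B\ge1$, decreasing $c$ also makes $\epsilon$ as small as needed.

If $t_0\ge\tau$, let $n$ be the largest index with $t_n\ge\tau$. Otherwise let $n=0$. In both cases $t_n\le2\tau$.

**Case 1: $t_0<\tau$ or $w_n\ge\gamma R^2$.** We use $f_0$, started at $(5R,0)$. Define
$$K(u):=\cos\Big(\frac{\pi\min\{|u|,10R\}}{10R}\Big).$$
A gradient step decreases $\min\{|u|,10R\}$ by at most $\eta_kg$. So it increases $K$ by at most $\eta_kg/R$.

The function $K$ is even, nonincreasing in $|u|$, and bounded above by $\cos(\pi u/(10R))$. Gaussian convolution preserves the first two properties. For $\zeta\sim\mathcal N(0,s^2w)$, it follows that
$$\mathbb EK(u+\zeta)\le\mathbb E\cos\Big(\frac{\pi(\min\{|u|,10R\}+\zeta)}{10R}\Big)=e^{-c_1w/R^2}K(u).$$
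Iterating these two bounds,
$$\mathbb EK(u_N)\le e^{-c_1w_n/R^2}\,\mathbb EK(u_n)+2\beta .$$
Either $n=0$ and $K(u_0)=0$, or $w_n\ge\gamma R^2$. In both situations $\mathbb EK(u_N)\le1-c'$, where $c':=1-e^{-c_1\gamma}-2\beta>0$.

Since $1-K(u)\le|u|/R$, inequality (8) gives $\delta_N\ge c'\epsilon-g^2/(2\lambda)\ge c'\epsilon/2$.

**Case 2: $t_n\ge\tau$ and $w_n<\gamma R^2$.** By the Cauchy–Schwarz inequality, $t_k^2\le w_kB$. By (12), the steps with $w_k<M\epsilon$ therefore take total time at most $\tau/2$.

Divide the other steps into the intervals
$$G_j:=\{k\ge n:\ 2^jM\epsilon\le w_k<2^{j+1}M\epsilon\},\qquad\tau_j:=\sum_{k\in G_j}\eta_k\qquad(j\ge0).$$
Only $\mathcal O(\log(1/\epsilon))$ of them are nonempty, and $\sum_j\tau_j\ge\tau/2$. Since $\tau$ grows polynomially in $1/\epsilon$, some $j$ satisfies
$$\tau_j\ge2^{-j}\tau/8+2t_*+2 .$$

Let $m:=\max G_j$. Let $m'$ be the first index in $G_j$ with $\sum_{i\in G_j,\,i\le m'}\eta_i\ge\tau_j/2$. Then $t_{m'}-t_m\ge\tau_j/2-1\ge t_*$.

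For $k\ge m'$, average the inequality $\theta_k\le\Lambda\theta_i$ over $i\in G_j$ with $i\le m'$, using the weights $\eta_i$. This gives
$$\theta_k\le\Lambda\,\frac{2^{j+1}M\epsilon}{\tau_j/2}\le\frac{32\Lambda}\beta\,4^jMg^2 .$$
On the other hand, $\ell=c_0w_m/(20R)$ satisfies
$$c_02^jMg/20\le\ell\le\gamma R.$$
The lower bound on $\ell^2$ is quadratic in $M$, while the upper bound on $\theta_k$ is linear in $M$. So conditions 2 and 3 hold once $M$ is large in terms of $c_0,\gamma,\beta,\Lambda$. Condition 1 holds because $t_m\le2\tau$. Lemma 6 now gives $\delta_N\ge\epsilon$. ∎

## B Proofs for Section 4

Let $\psi\in H^1(\mathbb R^d)$ with $\psi\nabla f\in L^2$. Expanding the square, integrating by parts and using $\Delta f\le dL$, we obtain
$$\int\psi^2\|\nabla f\|^2+4T^2\int\|\nabla\psi\|^2\le\int\|\psi\nabla f+2T\nabla\psi\|^2+2dLT\int\psi^2 .\tag{13}$$
For $\psi=\sqrt p$, this reads
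$$\int\|\nabla f\|^2p+T^2\int\|\nabla\log p\|^2p\le\mathcal I(p)+2dLT.\tag{14}$$

### B.1 Proof of Lemma 3

Let $k\eta<\tau<(k+1)\eta$ and $D(x):=\mathbb E[\nabla f(x_k)\mid\hat x_\tau=x]$. The Gaussian mixture $p=p_\tau$ solves
$$\partial_\tau p=\operatorname{div}\big(p\,[D+T(I+A)\nabla\log p]\big).$$
With $V:=\nabla f+T\nabla\log p$, integration by parts and Young's inequality give
$$\begin{aligned}
\frac d{d\tau}\mathcal G&=-\mathcal I-\int\langle V,\ D-\nabla f+TA\nabla\log p\rangle p\\
&\le-\frac12\mathcal I+L^2\,\mathbb E\|\hat x_\tau-x_k\|^2+\nu^2T^2\int\|\nabla\log p\|^2p .
\end{aligned}$$
By (14), the last term is at most $\mathcal I/16+C\nu^2\eta$.

For the middle term, use $\|\nabla f(x_k)\|\le\|\nabla f(\hat x_\tau)\|+L\|\hat x_\tau-x_k\|$. For $\eta\le1/(2L)$, this and (14) give
$$\mathbb E\|\hat x_\tau-x_k\|^2\le C\eta^2\,\mathbb E\|\nabla f(\hat x_\tau)\|^2+C\eta^2\le C\eta^2(\mathcal I+1).$$
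The claim follows for small $\eta$. ∎

### B.2 Proof of Lemma 4

We first bound the mass above a given level, by a path argument in the spirit of [16]. We write $p(E):=\int_Ep$ and $J:=\mathcal I(p)/(LT)$, and we may assume $J<\infty$.

**Lemma 7.** *Let $t\ge T$ and $\omega:=\min\{1,\phi(t)/\sqrt{LT}\}$. Then*
$$p(f\ge5t)\le C\omega^{-d-1}J+C\omega^{-d}e^{-t/(2T)},$$
*where $C$ depends only on $d$.*

*Proof.* Rescale lengths by $\sqrt{T/L}$ and values by $T$, so that $L=T=1$. Then $\|\nabla f\|\ge\omega$ on $\{f\ge t\}$, and $\sqrt f$ is $2^{-1/2}$-Lipschitz. Put
$$\psi:=\sqrt{pe^f},\qquad\iota:=4\|\nabla\psi\|^2e^{-f},\qquad\text{so that }\int\iota=J.$$
Let $\mathcal P$ be a maximal $1$-separated subset of $\{f\ge5t\}$. The unit balls around its points cover this set.

*A descending path.* Fix $z_0\in\mathcal P$. Let $B_i$ be the closed unit ball around $z_i$, and let $z_{i+1}$ minimize $f$ over $B_i$. The Lipschitz bound on $\sqrt f$ gives $f(z_1)\ge2t$. Let $n$ be the first index with $f(z_n)\le t$.

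For $i\le n-2$, we have $\|\nabla f\|\ge\omega$ throughout $B_i$. So $z_{i+1}$ lies on the boundary of $B_i$. Following the gradient flow from $z_i$ for unit length shows that
$$f(z_{i+1})\le f(z_i)-\omega.$$
In particular, $n$ is finite. If $i+2\le j\le n-1$, then $f(z_j)<f(z_{i+1})$, so $z_j\notin B_i$. Thus $z_0,\dots,z_{n-1}$ are $1$-separated.

Let $Z_i:=\int_{B_i}e^{-f}$. We have $Z_0\le Ce^{-f(z_1)}$. Smoothness and Jensen's inequality give $Z_i\ge ce^{-f(z_i)}$. Therefore
$$Z_0/Z_i\le Ce^{-\omega i}\quad(0\le i\le n),\qquad Z_0/Z_n\le Ce^{-t}.\tag{15}$$

*Comparison of neighboring balls.* Let $B_i'$ be the ball of radius $2$ around $z_i$. It contains $B_i\cup B_{i+1}$.

A probability measure on a convex set with a $1$-strongly convex potential satisfies the Poincaré inequality with constant $1$ [17]. We apply this on $B_i'$ to the potential $f+\|\cdot-z_i\|^2$, which is within $4$ of $f$ there. It gives a number $a_i\ge0$ such that
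$$\int_{B_i'}(\psi-a_i)^2e^{-f}\le C\iota(B_i').$$
The quantity $m_i:=\sqrt{p(B_i)/Z_i}$ is the $L^2$ norm of $\psi$ under the probability density $e^{-f}/Z_i$ on $B_i$. Comparing both $m_i$ and $m_{i+1}$ with $a_i$, we get
$$m_i\le m_{i+1}+C\big(Z_i^{-1/2}+Z_{i+1}^{-1/2}\big)\sqrt{\iota(B_i')}.$$

*Summation.* Sum over $i<n$, multiply by $\sqrt{Z_0}$, and use (15):
$$\sqrt{p(B_0)}\le Ce^{-t/4-\omega n/4}\sqrt{p(B_n)}+C\sum_{i<n}e^{-\omega i/2}\sqrt{\iota(B_i')}.$$
By the Cauchy–Schwarz inequality,
$$p(B_0)\le Ce^{-t/2-\omega n/2}p(B_n)+\frac C\omega\sum_{i<n}e^{-\omega i/2}\iota(B_i').$$
The balls $B_0',\dots,B_{n-1}'$ have bounded overlap, and $\|x-z_0\|\le i+2$ on $B_i'$. Hence
$$p(B_0)\le C\int e^{-\omega\|x-z_0\|/2}\big(e^{-t/2}p(x)+\omega^{-1}\iota(x)\big)dx .$$
Finally, sum over $z_0\in\mathcal P$, using $\sum_{z_0\in\mathcal P}e^{-\omega\|x-z_0\|/2}\le C\omega^{-d}$. ∎

*Proof of Lemma 4.* If $J\ge1$, then (7) and (14) give $\phi^2(\delta)\le C\mathcal I(p)$, which suffices. Assume from now on that $J<1$.

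Let $r$ solve $\phi^2(r)=LT$, so that $r\asymp\eta^{\alpha/2}$. Put $q:=(d+1)/\alpha>1$ and $t_{\min}:=2(d+1)T\log(1/T)$. For small $\eta$, we have $T\le t_{\min}\le r\le1$. Lemma 7 gives
$$p(f\ge5t)\le C(r/t)^qJ+CT\qquad\text{for }t_{\min}\le t\le r.\tag{16}$$
Integrating over $t$,
$$\int\min\{f,10r\}\,p\le Ct_{\min}+C\int_0^\infty\min\{1,(r/t)^qJ\}\,dt\le Ct_{\min}+CrJ^{1/q}.$$

For the tail, let $\chi$ equal $0$ below $5r$, equal $1$ above $10r$, and be linear in between. Apply (13) to $\chi(f)\sqrt p$. Since $T^2\chi'(f)^2\|\nabla f\|^2\le CT^2/r\le CT$, we obtain
$$\int_{f\ge10r}\|\nabla f\|^2p\le2\mathcal I(p)+CT\,p(f\ge5r)\le CT(J+T),$$
where the last step uses (16).

On $\{f\ge r\}$ we have $\|\nabla f\|^2\ge LTf/r$. Hence $\int_{f\ge10r}fp\le Cr(J+T)$. Altogether,
$$\delta\le Ct_{\min}+CrJ^{1/q}.$$
The assumed lower bound on $\delta$ absorbs the first term. So
$$\mathcal I(p)\ge cT(\delta/r)^q\ge c\,\eta^{-(d-1)/2}\delta^{(d+1)/\alpha}.\qquad∎$$

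### B.3 Proof of Theorem 3

*Entropy bounds.* For $k\ge1$, the density of $x_k$ is at most $C\eta^{-d}$, because the last step adds Gaussian noise. For $0\le h\le1/(2L)$, the map $x\mapsto x-h\nabla f(x)$ is bi-Lipschitz with Jacobian at least $2^{-d}$. Thus $p_\tau\le C\eta^{-d}$ for all $\tau\ge\eta$. For a suitable $C$, it follows that
$$y(\tau):=\mathcal G(p_\tau)-C\eta\log(1/\eta)\le\int fp_\tau .$$
The function $y$ is continuous on $[\eta,\infty)$, and $y(\eta)\le C+\delta_0$.

In the other direction, Lemma 1 and $\|\nabla f\|^2\le2Lf$ give $\mathbb E\|x_N-x_0\|^2\le CN^2(1+\delta_0)$. Gaussians maximize entropy for a given second moment, and (6) implies $N\ge1/\eta$. Hence
$$\delta_N\le y(N\eta)+C\eta\log\big(N(2+\delta_0)\big).\tag{17}$$

*Decay.* Choose the constant in $\epsilon_*$ large enough that Lemma 4 applies above $\epsilon_*$, and that $\Phi(\epsilon_*)$ exceeds a large multiple of $\eta(\eta+\nu^2)$. Since $\Phi$ is increasing, Lemmas 3 and 4 give
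$$y'(\tau)\le-c\,\Phi(y(\tau))\qquad\text{whenever }y(\tau)\ge\epsilon_*\text{ and }\tau\notin\eta\mathbb Z.$$
So $y(\tau)\le\epsilon$ for all
$$\tau\ge\eta+C\int_\epsilon^{C+\delta_0}\frac{dy}{\Phi(y)}.$$
Bounding $1/\Phi$ by the sum of the reciprocals of its three terms shows that (6) is sufficient. With (17), this proves the first claim.

*The floor.* Take $\epsilon=\epsilon_*\ge\eta$ and $N=\lceil\eta^{-d-2}\rceil$. For small $\eta$, condition (6) holds for every starting point with gap at most $1/\eta$.

For large $k$, condition on $x_{k-N}$, and let $Z:=f(x_{k-N})$. By Lemma 1, $\mathbb EZ\le C$. On $\{Z\le1/\eta\}$, the first claim bounds the conditional error at step $k$ by $C\epsilon_*$. By Lemma 1 and Markov's inequality, the complementary event contributes at most
$$C\,\mathbb P(Z>1/\eta)+e^{-\mu\eta N/2}\,\mathbb EZ\le C\eta.$$
Hence $\mathcal E(\eta)\le C\epsilon_*$. ∎

### B.4 Proofs of Corollaries 1 and 2

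For Corollary 1, apply Theorem 3 with $\nu=0$ and accuracy $\epsilon/2$.

- If $d=1$, take $\eta=c\epsilon/\log(1/\epsilon)$. Then (6) holds with $N\asymp\eta^{-1}\epsilon^{1-2/\alpha}$.
- If $d=2$, take $\eta=c\min\{\epsilon/\log(1/\epsilon),\ \epsilon^{6/(5\alpha)}\}$. For small $\epsilon$ we have $\eta\ge\epsilon^{2/\alpha}$, so (6) holds with $N\asymp\eta^{-1/2}\epsilon^{1-3/\alpha}$.

In both cases, $\epsilon_*$ and the logarithmic error term are at most $\epsilon/2$ when $c$ is small.

For Corollary 2, substitute $x=P^{1/2}\tilde x$. The method becomes SGD on $\tilde f:=f\circ P^{1/2}$ with noise covariance $P^{1/2}\Sigma P^{1/2}$. This is isotropic exactly when $P$ is a multiple of $\Sigma^{-1}$.

If $f$ has parameters $(L,\mu)$, then $\tilde f$ has parameters $(L\|P\|,\ \mu/\|P^{-1}\|)$. Lemma 1 and Theorem 3 give the upper bounds.

Conversely, if $\tilde f$ has parameters $(L/\|P^{-1}\|,\ \mu\|P\|)$, then $f\in\mathcal F$. The ratio of these two parameters is at least $32$, so Theorem 1 gives the lower bound. ∎
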